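\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\weitz}{\mathrm{WEITZ}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\pb}{\textsc{Pandora's Box}}
\newcommand{\cpb}{\textsc{Contextual Pandora's Box}}

\title{Contextual Pandora's Box:\\ An Optimal Reduction and Cost-Dependent Minimax Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

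\begin{document}
\maketitle

\begin{abstract}
In \cpb{}, a learner repeatedly searches among $n$ boxes that are costly to open. The value distributions change adversarially, and only their reservation values can be predicted from a context. Atsidakou et al.\ showed that an online regression oracle with regret $r(T)$ gives regret $2n\sqrt{Tr(T)}$ over $T$ rounds. We improve this to $\sqrt{8nTr(T)}$ and prove that the new bound is optimal up to a constant. We then determine the minimax regret for a class of $N$ reservation-value predictors. It depends on the boxes only through their total opening cost $C$: it is $\Theta(\sqrt{\min\{C,1\}\,T\log N})$ with full information and $\widetilde\Theta(\sqrt{CT\log N})$ with bandit feedback. The number of boxes does not appear, even in a logarithm, and the distributions need no curvature condition. The bandit algorithm lets the predictors bet against their weighted median.
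\end{abstract}

\section{Introduction}

Weitzman's \pb{} problem \cite{Weitzman} describes search when looking is expensive. Each of $n$ boxes hides an independent random value and charges a known price for revealing it. The searcher opens boxes one at a time, and pays these prices plus the smallest value found. The optimal policy uses a single number per box, called its \emph{reservation value}.

Atsidakou, Caramanis, Gergatsouli, Papadigenopoulos and Tzamos \cite{ACGPT} built an online learning model on this fact. A new instance arrives in every round, and its distributions are arbitrary except that their reservation values are a fixed unknown function of an observed context. Their main theorem turns a regression oracle with regret $r(T)$ into a search algorithm with regret $2n\sqrt{Tr(T)}$. They left lower bounds as an open problem.

This guarantee adds up one error term per box. That can be wasteful when the alternatives are many and cheap.
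\begin{itemize}
\item A price comparison service can query thousands of sellers, and each query costs a tiny fraction of the price of the product.
\item A system that tries several language models on a request \cite{BCW} may have a few expensive models and many nearly free ones.
\end{itemize}
In contextual bandits, by contrast, a square-root dependence on the number of actions is unavoidable \cite{ADKLS}. We therefore ask: \emph{how does the best possible regret depend on the set of boxes?}

\subsection{Our Contribution}

We choose units so that reservation values lie in $[0,1]$. Each cost $c_i$ is then at most $1$, so the total cost $C=\sum_i c_i$ is at most $n$, and it can be arbitrarily smaller.

\begin{maintheorem}[Informal]\leavevmode
\begin{enumerate}
\item An oracle with regret $r(T)$ for Linear-Quadratic Online Regression yields regret $\sqrt{8nTr(T)}$ for \cpb. No reduction improves on this by more than a constant factor.
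\item For every cost vector, the minimax regret over classes of $N$ predictors is
\[
\Theta\Big(\sqrt{\min\{C,1\}\,T\log N}\Big)\ \text{ with full information},\qquad
\widetilde\Theta\Big(\sqrt{CT\log N}\Big)\ \text{ with bandit feedback}.
\]
\end{enumerate}
\end{maintheorem}

The upper and lower bounds in the second part match whenever $n\ge2$, all costs are at most $1/4$, $N\ge C+2$ and $T\ge\max\{C^2,1/C\}\log_2N$. The tilde hides only logarithms of $C$ and $T$.

The first part needs a change of algorithm, because the factor $n$ is tight for the algorithm of \cite{ACGPT}. The change is to stop searching slightly early. A new robustness bound for Weitzman's algorithm shows that this is paid for once per round, while it absorbs the small errors of all boxes at once.

The bandit bound in the second part is the main technical result. Regression loss weights a mistake by the distance between the predicted and true reservation values, which need not reflect what the mistake costs. We use a different signal. The reservation value determines the \emph{sign} of the expected profit from opening a box against any given outside option. Predictors bet on these signs, and the variance of the bets is controlled by the opening costs.

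For linear predictors in dimension $d$, the bounds of \cite{ACGPT} are $O(nT^{3/4})$ with full information and $O(nT^{5/6})$ with bandit feedback, both independent of $d$. We obtain $\widetilde O(\sqrt{ndT})$ and $\widetilde O(\sqrt{CndT})$ respectively. The reduction and the full information linear algorithm are efficient. Our other algorithms keep one weight per predictor.

\subsection{Related Work}

The model, the regression loss and the plan of analysis through robustness of Weitzman's algorithm come from \cite{ACGPT}. Two later papers reach a $\sqrt T$ rate under additional assumptions. Liu et al.\ \cite{Liu} obtain $\widetilde O(nd\sqrt T)$ when each value is a linear function of the context plus noise with a fixed distribution, and ask whether this is optimal. Belloni, Chen and Wei \cite{BCW} obtain $\widetilde O(\sqrt T)$ for generalized linear reservation values under a local curvature condition, in a richer feedback model. Their analysis charges optimistic estimates only on opened boxes, as does the first sum in our Proposition~\ref{prop:robust}. Both guarantees grow with the number of boxes.

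Without contexts and with fixed distributions, Gatmiry et al.\ \cite{GKSW} prove a lower bound of $\Omega(\sqrt{nT})$. Liu et al.\ \cite{Liu} match it up to logarithms, improving on \cite{AGN}; see \cite{HG,ZN} for other monotone stochastic problems. Our hard instances use two-valued boxes, as in \cite{GHTZ,GKSW}, arranged in blocks of rounds as in \cite{ADKLS}.

Foster and Rakhlin \cite{FR} give an optimal reduction from contextual bandits to regression. Vial et al.\ \cite{Vial} show that small variances remove the dependence on the list length in cascading bandits. Our bandit algorithm borrows importance-weighted exponential weights from \cite{EXP4}, the weighted median from probabilistic bisection \cite{Horstein}, and the idea of betting against a forecast from \cite{VTS}. To our knowledge, its payoffs and their analysis are new.

\section{Problem Definition and Notation}

We write $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$.

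\subsection{Original Pandora's Box Formulation}

Box $i\in[n]$ has a cost $c_i>0$ and a value $v_i\ge0$ of finite mean. The values are independent. A policy adaptively opens at least one box, and pays the smallest value seen plus the costs of the opened boxes. Let $\OPT$ be the least expected payment. Define
\[
a_i(u)=(u-v_i)_+-c_i,\qquad G_i(u)=\E[a_i(u)].
\]
Thus $G_i(u)$ is the expected profit from opening box $i$ while holding the value $u$. It is convex, nondecreasing and $1$-Lipschitz, and equals $-c_i$ for $u\le0$. Its unique zero $\sigma_i$ is the reservation value. We normalize so that $\sigma_i\le1$, which implies $c_i\le1$.

\begin{definition}[Weitzman's algorithm]
Given indices $s\in\R^n$, order the boxes by increasing $s_i$, breaking ties by $i$. Let $y_i$ be the smallest value among the boxes before $i$, with $\min\emptyset=\infty$. Box $i$ is opened if and only if $y_i>s_i$. Write $O_i=\one\{y_i>s_i\}$, and let $\weitz(s)$ be the expected payment.
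\end{definition}

The opened boxes form a prefix of the order, so this is a valid policy. Neither $y_i$ nor $O_i$ depends on $v_i$.

\begin{theorem}[Weitzman \cite{Weitzman}]
$\weitz(\sigma)=\OPT$.
\end{theorem}

\subsection{Online Contextual Pandora's Box}

The costs and the horizon $T$ are known. Round $t$ proceeds as follows.
\begin{enumerate}
\item An adversary, who may use the earlier rounds, chooses a context $x_t$ and a product distribution with reservation values $\sigma_t\in[0,1]^n$. Values $v_t$ are drawn from this distribution.
\item The learner sees $x_t$ and runs a policy of its choice.
\item The learner observes all values (\emph{full information}) or those of the opened boxes (\emph{bandit feedback}).
\end{enumerate}
We write $\Reg(T)$ for the expectation of the learner's total payment minus $\sum_t\OPT_t$. A \emph{predictor} $h$ maps contexts to $[0,1]^n$, and the learner knows a class $\cH$ of predictors.

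\begin{assumption}[Realizability]
Some fixed $h^*\in\cH$ satisfies $|h_i^*(x_t)-\sigma_{t,i}|\le\zeta$ for all $t$ and $i$.
\end{assumption}

We take $\zeta=0$ unless it is mentioned. The \emph{parametric model} of \cite{ACGPT} is the case $\sigma_{t,i}=f(w_i^*,x_{t,i})$, with a known function $f$ and one unknown parameter $w_i^*$ per box.

\section{Reduction to Online Regression}\label{sec:reduction}

\begin{definition}[Linear-Quadratic Online Regression \cite{ACGPT}]
Let $H_c(z)=\frac12z_+^2-cz$. In each round an oracle chooses $w_t$, a pair $(x_t,v_t)$ arrives, and the oracle loses $H_c(f(w_t,x_t)-v_t)$. With full information it then sees the pair. With costly feedback it sees the pair only if it pays a fee of $c$. Its regret is its total loss plus fees, minus the total loss of the best fixed parameter.
\end{definition}

\begin{theorem}\label{thm:reduction}
In the parametric model, an oracle with expected regret at most $r(T)>0$ yields an algorithm with
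\[
\Reg(T)\le\sqrt{8nTr(T)}.
\]
This holds with full information, and with bandit feedback if the oracle works with costly feedback. It suffices that the oracle's guarantee holds against the true parameter.
\end{theorem}

\begin{algo}[Shifted Weitzman, with parameter $\delta>0$]\label{alg:shift}
Keep one copy of the oracle per box, with loss $H_{c_i}$. In round $t$:
\begin{enumerate}
\item \emph{Prediction phase.} Obtain $\hat s_{t,i}=f(w_{t,i},x_{t,i})$ from the oracles. Run Weitzman's algorithm with indices $\hat s_{t,i}+\delta$.
\item \emph{Update phase.} Give $(x_{t,i},v_{t,i})$ to each oracle that asks for it, opening the box if necessary.
\end{enumerate}
\end{algo}

\paragraph{Remark.} The shift cannot be dropped. Let every box have cost $c\le1/4$ and value $1/2$, and let the oracles predict $1/2-c$. Each oracle has regret $r=3c^2T/2$. With $\delta=0$, as in \cite{ACGPT}, all boxes are opened and the regret is $(n-1)cT=(n-1)\sqrt{2Tr/3}$.

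\subsection{Weitzman's Robustness}

For indices $s$, let $\tau_i=\min_{j\ne i}\max\{v_j,s_j\}$. This is the competition faced by box $i$. It depends on neither $s_i$ nor $v_i$.

\begin{proposition}\label{prop:robust}
For every $s\in\R^n$ and $\Delta\ge0$,
\[
\weitz(s)-\OPT\le\Delta+\sum_i\E\big[O_i\,G_i(s_i)_-\big]+\sum_i\E\big[G_i(\min\{s_i,\tau_i\}-\Delta)_+\big].
\]
\end{proposition}

The first sum charges indices that are too low, and the second charges those that are too high. The slack $\Delta$ helps every box but is paid only once.

We will use two \emph{fallback policies}. Setting all indices to $1$ has regret at most $1$ per round, by the proposition with $\Delta=1$. Opening every box has regret at most $C$ per round.

The proposition rests on the following lemma. Part (c) is the amortization identity of Kleinberg, Waggoner and Weyl \cite{KWW}, written for arbitrary indices.

\begin{lemma}\label{lem:path}
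The following hold for every $s$ and every realization of the values.
\begin{enumerate}
\item[(a)] If $s_i<\tau_i$, then $y_i\ge\tau_i$.
\item[(b)] If all $s_i\le1$, then $\sum_iO_i(s_i-v_i)_+\le1$.
\item[(c)] $\min_{i:O_i=1}v_i+\sum_iO_i(s_i-v_i)_+=\min_i\max\{v_i,s_i\}$.
\end{enumerate}
\end{lemma}

Both statements, and the next lemma, are proved in Appendix~\ref{app:reduction}.

\subsection{Proof of Theorem~\ref{thm:reduction}}

Let $\mathcal L_i(u)=\E[H_{c_i}(u-v_i)-H_{c_i}(\sigma_i-v_i)]$ be the excess loss of the prediction $u$.

\begin{lemma}\label{lem:loss}
For all $u\in\R$ and $\delta>0$, we have $G_i(u+\delta)_-+G_i(u-\delta)_+\le\mathcal L_i(u)/\delta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $\delta=\sqrt{nr(T)/(2T)}$. If $\delta>1$, the first fallback policy has regret at most $T\le\sqrt{8nTr(T)}$. Otherwise run Algorithm~\ref{alg:shift}, and let $F$ be the total fees of the oracles. Predictions are made before the values are drawn, so the oracles' guarantee gives
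\[
\E\Big[F+\sum_{t,i}\mathcal L_{t,i}(\hat s_{t,i})\Big]\le nr(T).
\]
The update phases add at most $F$ to the learner's payment. Proposition~\ref{prop:robust} with $\Delta=2\delta$, Lemma~\ref{lem:loss} and $\delta\le1$ now give
\[
\Reg(T)\le2\delta T+\E\Big[F+\frac1\delta\sum_{t,i}\mathcal L_{t,i}(\hat s_{t,i})\Big]\le2\delta T+\frac{nr(T)}\delta=\sqrt{8nTr(T)}.\qedhere
\]
\end{proof}

\section{Regret Independent of the Number of Boxes}\label{sec:finite}

Let $\cH$ be any class of $N\ge2$ predictors. Both algorithms in this section maintain a distribution $p_t$ on $\cH$, with $p_1$ uniform. Within a round we drop the subscript $t$, write $h_i=h_i(x_t)$, and write $\avg{\psi}=\sum_hp(h)\psi(h)$. Expectations within a round are conditional on the past and on the adversary's choice for that round.

\subsection{Full Information Setting}

With full information the payment of every predictor's policy can be computed, so a standard experts algorithm applies. These payments have range $1+C$. The point is that the optimal policy has a much smaller second moment.

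\begin{theorem}\label{thm:full}
With full information there is an algorithm with
\[
\Reg(T)\le4\sqrt{\min\{C,1\}\,T\ln N}+2(1+C)\ln N.
\]
\end{theorem}

The proof is in Appendix~\ref{app:full}.

\subsection{Bandit Setting}\label{sec:bandit}

\begin{theorem}\label{thm:bandit}
With bandit feedback there is an algorithm, which does not need to know $\zeta$, with
\[
\Reg(T)\le288\sqrt{CT\ln N\,\ln(e+CT)}+33\,n\zeta T.
\]
\end{theorem}

\begin{algo}[Betting against the median, with parameter $0<\epsilon\le1$]\label{alg:bet}
Let $\eta=\epsilon/512$. In each round:
\begin{enumerate}
\item \emph{Prediction phase.} For each box choose a median $m_i$, so that $p(h_i\le m_i)\ge\frac12$ and $p(h_i\ge m_i)\ge\frac12$. Draw the indices independently across boxes. With probability $\epsilon$ set $s_i=0$. Otherwise draw $h$ from $p$ conditioned on $h_i\le m_i$, and set $s_i=h_i$. Run Weitzman's algorithm with indices $s$.
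\item \emph{Update phase.} Let $\pi_i(u)=\Pr[s_i\le u]$ and $z_i=\min\{m_i,y_i\}$. Define stakes and payoffs by
\begin{align*}
b_i(h)&=\frac{\one\{s_i\le h_i\le m_i,\ h_i<y_i\}}{\pi_i(h_i)},\\
X_i(h)&=b_i(h)\big(a_i(h_i)+a_i(z_i)\big)-6\avg{b_i}\,\one\{h_i\ge z_i\}\,a_i(z_i).
\end{align*}
With $X=\sum_iX_i$, set $p_{t+1}(h)\propto p_t(h)e^{\eta X(h)}$.
\end{enumerate}
\end{algo}

If box $i$ is not opened, then $y_i\le s_i$, so $b_i$ and $X_i$ vanish. The update therefore uses only observed values.

A predictor below $z_i$ bets that opening the box against the outside option $z_i$ is profitable. The predictors above $z_i$ take the other side. The true predictor is never on the losing side in expectation. The extra term $a_i(h_i)$ has mean zero for the true predictor and penalizes those that are too low. Capping $z_i$ by the best value seen so far makes the gains from different boxes telescope, which keeps $n$ out of the analysis.

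The analysis uses three nonnegative quantities:
\[
U=\sum_i\E\avg{b_i(h)G_i(h_i)_-},\qquad
V=\sum_i\E\big[b_i(h^*)G_i(z_i)_+\big],\qquad
W=\sum_i\E\big[\avg{b_i}G_i(z_i)_+\big].
\]
They bound the regret from above and the winnings of $h^*$ from below. They also absorb the part of the variance that is not proportional to $C$. The next three lemmas are proved in Appendix~\ref{app:bandit}.

\begin{lemma}\label{lem:regret}
We have $\sum_i\E[O_iG_i(s_i)_-]\le\epsilon C+2U$. The expected regret of the round is at most $\epsilon C+2U+V+n\zeta$.
\end{lemma}

\begin{lemma}\label{lem:gain}
$\E[X(h^*)-\avg X]\ge U+V+W-8n\zeta$.
\end{lemma}

\begin{lemma}\label{lem:variance}
Let $\Lambda=1+\ln(1/\epsilon)$ and suppose $\epsilon\Lambda C\le1$. Then $\eta X(h)\le1$ for all $h$, and
\[
\eta\,\E\avg{X^2}\le\epsilon\Lambda C+U/2+W/4.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Let $\lambda=\ln(e+CT)$, $B=\sqrt{CT\lambda\ln N}$ and $\epsilon=16(\ln N)/B$, so that $\epsilon\lambda CT=16B$. If $\epsilon>1$, then $CT\le16B$. If $2\epsilon\lambda C>1$, then $T\le32B$. In either case a fallback policy suffices.

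Otherwise run Algorithm~\ref{alg:bet}. Since $1/\epsilon\le\sqrt{CT\lambda}\le e+CT$, we have $\Lambda\le2\lambda$, and Lemma~\ref{lem:variance} applies. The inequality $e^u\le1+u+u^2$ for $u\le1$ gives
\[
\ln\frac{p_{t+1}(h^*)}{p_t(h^*)}=\eta X(h^*)-\ln\avg{e^{\eta X}}\ge\eta\big(X(h^*)-\avg X\big)-\eta^2\avg{X^2}.
\]
The left side sums over $t$ to at most $\ln N$. By Lemmas~\ref{lem:gain} and~\ref{lem:variance},
\[
\E\sum_t\big(U_t/2+V_t\big)\le\frac{512\ln N}{\epsilon}+\epsilon\Lambda CT+8n\zeta T.
\]
Since $2U+V\le4(U/2+V)$, Lemma~\ref{lem:regret} yields
\[
\Reg(T)\le\frac{2048\ln N}\epsilon+5\epsilon\Lambda CT+33n\zeta T\le128B+160B+33n\zeta T.\qedhere
\]
\end{proof}

\section{Linear Contextual Pandora's Box}\label{sec:linear}

Now let $\sigma_{t,i}=x_{t,i}^\top w_i^*$, with contexts and parameters in the unit ball of $\R^d$. The loss $H_c$ is not strongly convex. Even so, it admits logarithmic regret against the true parameter, with no dependence on $1/c$.

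\begin{lemma}\label{lem:ons}
In the linear model there is a polynomial-time full information oracle whose expected regret against the true parameter is at most $5d\ln(1+T)$.
\end{lemma}

The proof is in Appendix~\ref{app:linear}.

\begin{theorem}\label{thm:linear}
In the linear model with full information, a polynomial-time algorithm has regret at most $\sqrt{40\,ndT\ln(1+T)}$. With bandit feedback, some algorithm has regret at most $288\sqrt{CndT}\ln(4nT)+33$.
\end{theorem}

\begin{proof}
The first bound combines Lemma~\ref{lem:ons} with Theorem~\ref{thm:reduction}. For the second, let $\zeta=1/(nT)$ and take a $\zeta$-net of the unit ball with at most $(3/\zeta)^d$ points. Choose one net point per box and clip the predictions to $[0,1]$. The resulting class has $\ln N\le nd\ln(3nT)$, and Theorem~\ref{thm:bandit} applies.
\end{proof}

\paragraph{Remark.} If the boxes share one parameter, the same argument gives $\widetilde O(\sqrt{CdT})$. The location model of \cite{Liu} also has linear reservation values, after reflecting the rewards, adding a constant feature and rescaling. Its minimax regret is therefore $\widetilde O(n\sqrt{dT})$ or less, so the rate $nd\sqrt T$ is not optimal when running time is ignored.

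\section{Lower Bounds}\label{sec:lower}

Both bounds hold against an adversary who fixes all contexts and distributions in advance. The implied constants are absolute, and the proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lbfinite}
Fix $n\ge2$, any costs in $(0,1/4]$, $N\ge C+2$ and $T\ge\max\{C,1/C\}\log_2N$. For each feedback model there is a class of at most $N$ predictors on which every algorithm has worst-case regret
\[
\Omega\Big(\sqrt{\min\{C,1\}\,T\ln N}\Big)\ \text{ (full information)},\qquad
\Omega\bigg(\sqrt{\frac{CT\ln N}{\ln(C+2)}}\bigg)\ \text{ (bandit)}.
\]
\end{theorem}

\begin{theorem}\label{thm:lbreduction}
Let $n\ge2$ and $d\ge1$, let all costs equal $c\le1/(4n)$, and let $T\ge d/c$. There is a parametric model with the following properties.
\begin{enumerate}
\item[(a)] Every algorithm has worst-case regret $\Omega(n\sqrt{cdT})$, even with full information.
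\item[(b)] Some full information oracle has regret at most $d$ on every sequence of $T$ pairs with nonnegative values.
\item[(c)] If $T\ge d^2/c$, the hard instances belong to the linear model of dimension $d+1$.
\end{enumerate}
\end{theorem}

Taking $c=1/(4n)$ and $d=r$ shows that Theorem~\ref{thm:reduction} is optimal up to a constant for all integers $n\ge2$, $r\ge1$ and $T\ge4nr$. Part (c) shows that, up to logarithms, the first bound of Theorem~\ref{thm:linear} is optimal in the worst case, and the second is optimal for equal costs with $C\le1/4$.

\section{Conclusion and Further Directions}

Stopping slightly early makes the reduction from \cpb{} to regression optimal. For a given number of predictors, the minimax regret is governed by the total opening cost. Bandit feedback raises it by a factor of $\sqrt{\max\{C,1\}}$, up to logarithms.

Our bandit bounds still differ by a factor of order $\sqrt{\ln(e+CT)\ln(C+2)}$. We also do not know whether the bandit bound of Theorem~\ref{thm:linear} can be attained in polynomial time, and we do not claim that it is optimal for large $C$.

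\appendix
\section{Appendix}

\subsection{Proofs from Section~\ref{sec:reduction}}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
(a) If $j$ precedes $i$, then $s_j\le s_i<\tau_i\le\max\{v_j,s_j\}$. Hence $v_j\ge\tau_i$.

(b) Let $k$ be the last opened box. Every earlier box $j$ has $v_j\ge y_k>s_k\ge s_j$. So the sum equals $(s_k-v_k)_+$, which is at most $1$.

(c) By the same observation, the left side is $\min\{y_k,v_k\}+(s_k-v_k)_+$. Since $y_k>s_k$, this equals
\[
\min\{y_k,\max\{v_k,s_k\}\}=\max\{\min\{y_k,v_k\},s_k\}.
\]
The first expression is the minimum of $\max\{v_i,s_i\}$ over the opened boxes. The second is at most $s_j$ for every unopened box $j$, because the algorithm stopped after $k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:robust}]
Let $\kappa(s)=\min_i\max\{v_i,s_i\}$. Since $O_i$ is independent of $v_i$, Lemma~\ref{lem:path}(c) gives
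\begin{equation}\label{eq:amort}
\weitz(s)=\E[\kappa(s)]-\sum_i\E[O_i]\,G_i(s_i),\qquad\text{and in particular}\qquad\OPT=\E[\kappa(\sigma)].
\end{equation}
Fix the values and let $k$ attain the minimum in $\kappa(\sigma)$. Then
\[
\kappa(s)=\min\{\tau_k,\max\{v_k,s_k\}\}\le\max\{v_k,\min\{s_k,\tau_k\}\}.
\]
Since $v_k\le\kappa(\sigma)=\max\{v_k,\sigma_k\}$, the term $i=k$ alone shows that
\[
\kappa(s)-\Delta-\kappa(\sigma)\le\sum_i\big(\min\{s_i,\tau_i\}-\Delta-\max\{v_i,\sigma_i\}\big)_+.
\]
For fixed $u$ we have $\E(u-\max\{v_i,\sigma_i\})_+=G_i(u)_+$. Indeed, both sides vanish if $u\le\sigma_i$, and otherwise the random variable equals $a_i(u)-a_i(\sigma_i)$. Take expectations, using that $\tau_i$ is independent of $v_i$, and substitute in \eqref{eq:amort}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
As observed in \cite{ACGPT}, $H_c'(z)=z_+-c$ implies $\mathcal L_i(u)=\int_{\sigma_i}^uG_i\ge0$. If $u-\delta>\sigma_i$, only the second term on the left is nonzero, and $\mathcal L_i(u)\ge\int_{u-\delta}^uG_i\ge\delta G_i(u-\delta)$. If $u+\delta<\sigma_i$, only the first is nonzero, and $\mathcal L_i(u)\ge\int_u^{u+\delta}(-G_i)\ge\delta G_i(u+\delta)_-$. Otherwise both vanish.
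\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

Let $\ell(h)$ be the payment of Weitzman's algorithm with indices $h(x_t)$, minus $\min_iv_i$. Write $\ell=D+Z$, where $Z$ is the opening cost. Then $D\in[0,1]$, since either all boxes are opened or the collected value is at most the next index. Hence $0\le\ell\le1+C$.

Consider the run with indices $\sigma$. By \eqref{eq:amort}, $\E\ell(h^*)=\E[\kappa(\sigma)-\min_iv_i]\le1$. Comparison with opening every box gives $\E\ell(h^*)\le C$. Number the boxes in the order of this run, so that $O_iO_j=O_j$ for $j\ge i$. By Lemma~\ref{lem:path}(b),
\[
\E\sum_{j\ge i}c_jO_j=\E\sum_{j\ge i}O_j(\sigma_j-v_j)_+\le\E[O_i].
\]
Therefore $\E Z^2\le2\sum_ic_i\,\E\sum_{j\ge i}c_jO_j\le2\E Z$, and
\[
\E[\ell(h^*)^2]\le2\E D^2+2\E Z^2\le4\E\ell(h^*)\le4\min\{C,1\}.
\]

The algorithm draws $h\sim p_t$ and runs its policy. It updates by the rule $p_{t+1}(h)\propto p_t(h)(1-\eta\ell(h))$ of \cite{CMS}, with $\eta\le1/(2+2C)$. Since $-u-u^2\le\ln(1-u)\le-u$ on $[0,1/2]$,
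\[
\ln\frac{p_{t+1}(h^*)}{p_t(h^*)}\ge\eta\big(\avg\ell-\ell(h^*)\big)-\eta^2\ell(h^*)^2.
\]
Summing gives $\Reg(T)\le(\ln N)/\eta+4\eta\min\{C,1\}T$. Take $\eta$ to be the smaller of $1/(2+2C)$ and $\sqrt{\ln N/(4\min\{C,1\}T)}$. \qed

\subsection{Proofs from Section~\ref{sec:bandit}}\label{app:bandit}

Because $G_i$ is $1$-Lipschitz, realizability gives $|G_i(h_i^*)|\le\zeta$. Note also that $b_i(h)>0$ implies $h_i\le z_i$, and that $\E[b_i(h)]\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Fix $i$ and condition on the indices and values of the other boxes. Then $\tau_i$ is fixed and $y_i=y(s_i)$ for a nonincreasing function $y$. Let $\E_i$ denote expectation over $s_i$.

Suppose $h_i\le m_i$ and $h_i<y(h_i)$. Whenever $s_i\le h_i$ we have $y(s_i)\ge y(h_i)>h_i$, so $\E_i[b_i(h)]=1$. Each $h$ with $h_i\le m_i$ is drawn with probability at most $2p(h)$, and $G_i(0)=-c_i$. Hence
\begin{align*}
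\E_i[O_iG_i(s_i)_-]&\le\epsilon c_i+2\avg{\one\{h_i\le m_i,\ h_i<y(h_i)\}\,G_i(h_i)_-}\\
&\le\epsilon c_i+2\,\E_i\avg{b_i(h)G_i(h_i)_-}.
\end{align*}
Taking expectations and summing over $i$ proves the first claim.

Next let $u=\min\{m_i,\tau_i\}$, so that $\min\{s_i,\tau_i\}\le u$. If $u\le h_i^*$, then $G_i(u)_+\le\zeta$. Suppose instead that $u>h_i^*$, and consider the event $s_i\le h_i^*$, which has probability $\pi_i(h_i^*)$. On this event, Lemma~\ref{lem:path}(a) gives $y_i\ge\tau_i>h_i^*$. Thus $b_i(h^*)=1/\pi_i(h_i^*)$ and $z_i\ge u$. In both cases,
\[
\E_i\big[G_i(\min\{s_i,\tau_i\})_+\big]\le G_i(u)_+\le\zeta+\E_i\big[b_i(h^*)G_i(z_i)_+\big].
\]
The indices are independent of the values, so Proposition~\ref{prop:robust} with $\Delta=0$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Fix $i$, and let $\E'$ denote expectation over $v_i$ alone. The stakes $b_i$ and the point $z_i$ do not depend on $v_i$, so $\E'$ replaces $a_i$ by $G_i$ in the payoff. Let $\Gamma=G_i(z_i)$ and $\theta=p(h_i\ge z_i)$. Since $z_i\le m_i$, we have $\theta\in[1/2,1]$.

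If $b_i(h)>0$, then $G_i(h_i)\le\Gamma_+-G_i(h_i)_-$ by monotonicity. Also $(1-6\theta)\Gamma\le-2\Gamma_++5\Gamma_-$. Therefore
\begin{align*}
\E'\avg{X_i}&=\avg{b_i(h)G_i(h_i)}+(1-6\theta)\avg{b_i}\Gamma\\
&\le-\avg{b_i(h)G_i(h_i)_-}-\avg{b_i}\Gamma_++5\avg{b_i}\Gamma_-.
\end{align*}

Now consider $h^*$. If $h_i^*\le z_i$ then $\Gamma_-\le\zeta$, and if $h_i^*\ge z_i$ then $\Gamma_+\le\zeta$. It follows that $-\one\{h_i^*\ge z_i\}\Gamma\ge\Gamma_--\zeta$. It also follows that $G_i(h_i^*)+\Gamma\ge\Gamma_+-2\zeta$ whenever $b_i(h^*)>0$. Hence
\[
\E'X_i(h^*)\ge b_i(h^*)(\Gamma_+-2\zeta)+6\avg{b_i}(\Gamma_--\zeta).
\]
Subtract the two bounds and discard the remaining term $\avg{b_i}\Gamma_-\ge0$. Then take expectations and sum over $i$. The terms containing $\zeta$ total at most $8n\zeta$, since $\E[b_i(h)]\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:variance}]
\emph{Two preliminary bounds.} For $u\ge0$ and $q=p(h_i\le u)$, we have $\pi_i(u)\ge\epsilon+(1-\epsilon)q\ge\max\{\epsilon,q\}$. Sorting the predictors by $h_i$ and comparing a sum with an integral gives
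\begin{equation}\label{eq:harmonic}
\avg{b_i}\le\avg{1/\pi_i(h_i)}\le\int_0^1\frac{dq}{\max\{\epsilon,q\}}=\Lambda.
\end{equation}
Let $\rho_i=(z_i-v_i)_+$. Then $\rho_i\le\min\{1,y_i\}-\min\{1,y_i,v_i\}$, and these bounds telescope along the order of the boxes. So
\begin{equation}\label{eq:telescope}
\sum_i\rho_i\le1.
\end{equation}

\emph{Range.} For $u\le z_i$ we have $-c_i\le a_i(u)\le\rho_i$. Thus $X_i(h)\le2\rho_i/\epsilon+6\Lambda c_i$, and $\eta X(h)\le(2+6\epsilon\Lambda C)/512\le1$.

\emph{Second moment.} Let $k_i(h)=2b_i(h)+6\avg{b_i}$ and $Z=\sum_ic_iO_i$. Then $|X_i|\le k_i(\rho_i+c_i)$ and $\avg{k_i^2}\le64\avg{b_i^2}$, and $k_i$ vanishes on unopened boxes. By Cauchy--Schwarz and \eqref{eq:telescope},
\[
X^2\le2\Big(\sum_ik_i\rho_i\Big)^2+2\Big(\sum_ik_ic_iO_i\Big)^2\le2\sum_ik_i^2(\rho_i+c_iZ).
\]
Consequently
\begin{equation}\label{eq:second}
\avg{X^2}\le128\sum_i\avg{b_i^2}(\rho_i+c_iZ).
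\end{equation}
We have both $\avg{b_i^2}\le\avg{b_i}/\epsilon$ and $\avg{b_i^2}\le\phi_i(s_i)$, where $\phi_i(u)=\avg{\one\{u\le h_i\}/\pi_i(h_i)^2}$. The function $\phi_i$ is nonincreasing, and $\E\phi_i(s_i)\le\Lambda$ by \eqref{eq:harmonic}. Averaging over $v_i$ first,
\begin{equation}\label{eq:valuepart}
\E\big[\avg{b_i^2}\rho_i\big]=\E\big[\avg{b_i^2}(c_i+G_i(z_i))\big]\le\Lambda c_i+\frac1\epsilon\E\big[\avg{b_i}G_i(z_i)_+\big].
\end{equation}

For the other term, fix all values and all indices except $s_i$. Raising $s_i$ can only remove $i$ from the predecessors of a box $j\ne i$, so $O_j$ is nondecreasing in $s_i$. A nonincreasing and a nondecreasing function of one random variable have nonpositive covariance. Using $c_i\le1$,
\begin{equation}\label{eq:costpart}
\E\big[\avg{b_i^2}Z\big]\le\E\Big[\phi_i(s_i)\Big(1+\sum_{j\ne i}c_jO_j\Big)\Big]\le\Lambda(1+\E Z).
\end{equation}
Finally, Lemmas~\ref{lem:path}(b) and~\ref{lem:regret} give
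\[
\E Z=\E\sum_iO_i(s_i-v_i)_+-\sum_i\E[O_iG_i(s_i)]\le1+\epsilon C+2U\le2+2U.
\]
Substituting \eqref{eq:valuepart} and \eqref{eq:costpart} into \eqref{eq:second} gives $\E\avg{X^2}\le128\big(\Lambda C(4+2U)+W/\epsilon\big)$. Multiply by $\eta=\epsilon/512$ and use $\epsilon\Lambda C\le1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ons}}\label{app:linear}

We use the Online Newton Step \cite{HAK}, together with the standard passage from a second-order regret bound to a fast rate \cite{KGE}. Fix a box and drop its subscript. Start from $w_1=0$ and $M_0=I$. Let
\[
u_t=x_t^\top w_t,\qquad\nabla_t=a_t(u_t)x_t,\qquad M_t=M_{t-1}+\nabla_t\nabla_t^\top,
\]
and let $w_{t+1}$ be the projection of $w_t-4M_t^{-1}\nabla_t$ onto the unit ball in the norm of $M_t$. Put $Y_t=\nabla_t^\top(w_t-w^*)=a_t(u_t)(u_t-\sigma_t)$. By convexity, the regret against $w^*$ is at most $\sum_tY_t$.

Projection does not increase the distance to $w^*$, so
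\[
\|w_{t+1}-w^*\|_{M_t}^2\le\|w_t-w^*\|_{M_{t-1}}^2+Y_t^2-8Y_t+16\,\nabla_t^\top M_t^{-1}\nabla_t.
\]
Here $\nabla_t^\top M_t^{-1}\nabla_t=1-\det M_{t-1}/\det M_t\le\ln(\det M_t/\det M_{t-1})$, and $\|\nabla_t\|\le1$. Summing,
\begin{equation}\label{eq:ons}
8\sum_tY_t\le1+\sum_tY_t^2+16d\ln(1+T).
\end{equation}

Now work within one round, and let $g=G+c$. This function is convex with $g(-1)=0$. So its slope between any two points $u<u'$ of $[-1,1]$ is at least $g(u')/(u'+1)\ge g(u')/2$. Also $\E[a(u)^2]\le g(u)+c$ for $u\le1$. Since $g(\sigma_t)=c$,
\[
\E Y_t=G(u_t)(u_t-\sigma_t)\ge\tfrac12\max\{g(u_t),c\}(u_t-\sigma_t)^2\ge\tfrac14\E Y_t^2.
\]
Taking expectations in \eqref{eq:ons} gives $\E\sum_tY_t\le\frac14+4d\ln(1+T)\le5d\ln(1+T)$. \qed

\subsection{Proofs from Section~\ref{sec:lower}}\label{app:lower}

Both constructions use the same boxes. Fix $\alpha\in(0,1/2]$. A box of type $\xi_i\in\{-1,0,1\}$ has value $0$ with probability $q_i=2c_i(1+\alpha\xi_i)$, and value $1/2$ otherwise. Note that $q_i\le3c_i\le3/4$. The reservation values of types $-1$, $0$ and $1$ are $\frac12+\alpha c_i$, $\frac12$ and $\frac1{2(1+\alpha)}$. All three lie in $J=[\frac{1-\alpha}2,\frac{1+\alpha}2]$.

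The Bernoulli bound $\mathrm{KL}(q\|q')\le(q-q')^2/(q'(1-q'))$ gives, for one sample of box $i$,
\begin{equation}\label{eq:kl}
\mathrm{KL}(\text{type }{-1}\,\|\,\text{type }1)\le32\alpha^2c_i.
\end{equation}

For an arbitrary policy, let $o_i$ be the probability that it opens box $i$. Let $o_i'\le o_i$ be the probability that it does so before seeing any zero. It finds a zero with probability $\sum_io_i'q_i$, so its expected payment is
\begin{equation}\label{eq:lottery}
\frac12+\sum_ic_i\big(o_i-(1+\alpha\xi_i)o_i'\big)\ \ge\ \max\Big\{\frac12-\alpha\sum_ic_i\xi_io_i,\ \ \frac12-\alpha\sum_ic_i\xi_io_i'\Big\}.
\end{equation}
Equality holds for policies that stop at the first zero. Let box $n$ be a cheapest box, and always give it type $0$. Opening only this box shows that $\OPT\le1/2$.

In both proofs the first $dL$ rounds form $d$ blocks of length $L=\lfloor T/d\rfloor\ge T/(2d)$, and the context is the number of the block. Any remaining rounds repeat the last instance. We ignore them, since every round has nonnegative expected regret.

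\begin{proof}[Proof of Theorem~\ref{thm:lbfinite}]
\emph{Groups.} Let $\beta=\min\{C,1\}/8$. Go through boxes $1,\dots,n-1$ in decreasing order of cost, closing a group as soon as its total cost reaches $\beta$. A closed group is a single box or has cost less than $2\beta$, so its cost lies in $[\beta,1/4]$. These boxes cost at least $C/2$ in total, and less than $C/8$ is left over. Hence there are at least $\lceil C\rceil$ groups.

Keep $K$ groups $I_1,\dots,I_K$, where $K=\lceil C\rceil$ for bandit feedback and $K=1$ for full information. Write $c(I_k)$ for the cost of a group. Set
\[
d=\Big\lfloor\frac{\ln N}{\ln(K+1)}\Big\rfloor\ge1,\qquad\alpha=\frac1{100}\sqrt{\frac K{\beta L}}.
\]
We have $K/\beta\le16\max\{C,1/C\}$ and $d\le\log_2N\le T$. The assumption on $T$ then gives $K/(\beta L)\le32$, so $\alpha\le1/2$.

\emph{The class.} There is one predictor for each $(k_1,\dots,k_d)\in\{0,\dots,K\}^d$. In block $j$, the boxes of $I_{k_j}$ have type $1$, where $I_0=\emptyset$, and the other boxes in $[n-1]$ have type $-1$. Draw the $k_j$ independently, equal to $0$ with probability $1/2$ and uniform on $[K]$ otherwise.

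\emph{One block.} Fix $j$ and the coordinates of the other blocks. When $k_j=k$, let $P_k$ be the law of the history through block $j$, and let $R_k$ be the expected regret in that block. Let $S_k\in[0,c(I_k)L]$ be the amount spent opening boxes of $I_k$ during the block.

If $k_j=k\ge1$, opening the boxes of $I_k$ until a zero appears reaches each of them with probability at least $1-3c(I_k)\ge1/4$. So $\OPT\le\frac12-\alpha c(I_k)/4$. By \eqref{eq:lottery},
\[
R_0\ge\alpha\sum_{k\ge1}\E_0S_k,\qquad R_k\ge\alpha\big(c(I_k)L/4-\E_kS_k\big)\quad(k\ge1).
\]

Suppose $R_0<\alpha\beta L/32$. Then at least half of the $k\in[K]$ satisfy $\E_0S_k\le\beta L/(16K)$. Fix such a $k$. With bandit feedback, the chain rule and \eqref{eq:kl} give
\[
\mathrm{KL}(P_0\|P_k)\le32\alpha^2\E_0S_k\le2\alpha^2\beta L/K.
\]
With full information, $K=1$ and $c(I_1)\le8\beta$, so $\mathrm{KL}(P_0\|P_1)\le256\alpha^2\beta L$. In both cases the divergence is at most $0.0256$. By Pinsker's inequality the total variation distance is at most $1/8$. Thus $\E_kS_k\le\E_0S_k+c(I_k)L/8$, and $R_k\ge\alpha\beta L/16$.

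Whether or not $R_0<\alpha\beta L/32$, the regret of the block averaged over $k_j$ is at least $\alpha\beta L/64$. The average total regret is therefore at least $d\alpha\beta L/64=\Omega(\sqrt{K\beta dT})$. With full information, $K\beta=\min\{C,1\}/8$ and $d=\Omega(\ln N)$. With bandit feedback, $K\beta\ge C/8$ and $d=\Omega(\ln N/\ln(C+2))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbreduction}]
Let $\alpha=1/(8\sqrt{cL})$, which is at most $1/2$ since $cL\ge1/2$. The contexts are $j\in[d]$, the parameters are $w\in J^d$, and $f(w,j)=w_j$. For each box $i<n$ and block $j$, draw the type $\xi_{i,j}$ independently and uniformly from $\{-1,1\}$.

(a) Fix a round, its history and the learner's randomness. Let $S$ be the set of boxes the learner opens if it sees no zero. Then $o_i'=0$ outside $S$, and $o_i'\ge1-3nc\ge1/4$ on $S$.

Let $I$ be the set of boxes of type $1$, and let $q=2c(1+\alpha)$. The $k$-th box of $I\cap S$ in the learner's order has $o_i'\le(1-q)^{k-1}$. On the other hand, opening the boxes of $I$ until a zero appears shows that
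\[
\OPT\le\frac12-\alpha c\sum_{k=1}^{|I|}(1-q)^{k-1},
\]
and this also holds if $I$ is empty. Every term of the sum is at least $1/4$. By \eqref{eq:lottery}, the regret of the round is at least $\alpha c/4$ times the number of boxes $i<n$ on which $S$ and $I$ disagree.

The set $S$ is chosen from past observations. By \eqref{eq:kl}, flipping one type $\xi_{i,j}$ changes their law by a divergence of at most $32\alpha^2cL=1/2$, and hence by total variation at most $1/2$. So each box $i<n$ is a disagreement with probability at least $1/4$. The average regret is at least $(n-1)dL\alpha c/16=\Omega(n\sqrt{cdT})$.

(b) Run projected gradient descent \cite{Zinkevich} on $J^d$ with step size $\gamma$, starting at the lowest corner. Each gradient $\nabla_t$ has at most one nonzero entry, and it lies in $[-c,1]$. The total upward movement of the coordinates is therefore at most $\gamma cT$. By the choice of starting point, the total downward movement is no larger. Hence $\sum_t\nabla_t^\top(w_t-w_{t+1})\le2\gamma cT$.

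For every $w\in J^d$, optimality of the projection gives
\[
2\gamma\nabla_t^\top(w_{t+1}-w)\le\|w_t-w\|^2-\|w_{t+1}-w\|^2.
\]
By convexity the regret is at most $d\alpha^2/(2\gamma)+2\gamma cT$. For the best $\gamma$ this is $2\alpha\sqrt{cdT}=\frac14\sqrt{dT/L}\le d$.

(c) Represent block $j$ by the unit vector $(e_0+e_j)/\sqrt2\in\R^{d+1}$. Represent $w\in J^d$ by $\sqrt2\,(\frac12,w_1-\frac12,\dots,w_d-\frac12)$. Their inner product is $w_j$. The squared norm of the parameter is at most $\frac12+\frac12d\alpha^2$, and $d\alpha^2\le d^2/(32cT)\le1$.
\end{proof}

\end{document}
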